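# Unsatisfaction Beyond the Zero Entropy Point in Four-Colour Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The colour diversity problem asks for a colouring in which every node finds all colours within one link of itself. For four colours and random graphs with connectivities 3 and 4, Wong and Saad found that the paramagnetic entropy vanishes at mean connectivity 3.82, and conjectured that the incomplete phase extends beyond that point. We prove this conjecture. For every degree sequence with bounded second moment and mean at most 3.83, with high probability every four-colouring of the random graph leaves a positive fraction of the nodes incomplete. We also prove that the paramagnetic entropy of their ensemble is strictly positive at 3.83. The zero entropy point is therefore not the threshold, and no other connectivity distribution with finite second moment can bring the threshold down to it. The same method settles a case in which the entropy is exactly zero: with high probability, a random 4-regular graph has no partition into four independent dominating sets.

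## 1 Introduction

The cavity method predicts the thresholds of many constraint satisfaction problems on sparse random graphs. Its simplest version places the threshold where the replica symmetric entropy vanishes. To decide whether that point can be reached, one must control all assignments, including those that break the symmetries assumed in the calculation.

In the colour diversity problem [1, 2], each node receives one of $Q$ colours. A node is *complete* if all colours occur on it or on its neighbours. The problem models distributed storage, with colours representing file segments. In graph theory, a colouring with all nodes complete is called a domatic partition.

Wong and Saad [2] analysed the case $Q=4$ on random graphs with connectivities 3 and 4. At zero temperature they found a spinodal point at mean connectivity $\langle c\rangle=3.65$ and a zero of the paramagnetic entropy at $3.82$. They conjectured that the incomplete to complete transition lies beyond the latter. Pelizzola, Pretti and van Mourik [3] refined the zero entropy point to $3.825$ and took it as their estimate of the threshold, noting that replica symmetry breaking could move it. They obtained $4.082$ for a shifted Poisson distribution of connectivities, so the estimate depends appreciably on the distribution.

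Much less has been proved. Dankelmann and Calkin [4] showed that a random cubic graph has no complete four-colouring with high probability, which covers the endpoint $\langle c\rangle=3$. The existence results of Feige et al. [5] are asymptotic in the degree. We know of no earlier proof that the incomplete phase extends to the neighbourhood of $3.82$.

Here we prove that it extends at least to $3.83$, for every degree sequence with bounded second moment. The proof has two ingredients. The first is an entropy inequality showing that unequal use of the colours and nodes of connectivity five or more both reduce the expected number of solutions. The second discounts each solution according to the number of nodes that it leaves free to change colour.

Discounting solutions through local moves is an established idea for satisfiability [6, 7] and ordinary colouring [8]. What is new is the control of all colour profiles and degree sequences at once. This is complicated by the fact that each link takes part in the constraints at both of its ends.

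Section 2 defines the model. Section 3 counts colourings with given macroscopic properties, and section 4 proves the lower bound. Section 5 gives two examples concerning the limits of the tree approximation, and section 6 concludes. The appendices contain the standard inequalities used and the estimate of the paramagnetic entropy.

## 2 The Model

### 2.1 Graphs and colourings

Throughout, $Q=4$. Node $i\in\{1,\dots,N\}$ has connectivity $c_i$, the sum $\sum_i c_i$ is even, and $\langle c\rangle=\sum_i c_i/N$. We use the configuration model: node $i$ carries $c_i$ half-edges, and all half-edges are paired uniformly at random. The results will also hold for uniformly random simple graphs. The *linear ensemble* with $3\le\langle c\rangle\le4$ is the one in which every $c_i$ is 3 or 4.

A finite subgraph can prevent exact completeness. For instance, the nodes of a 5-cycle that all have connectivity 3 would need five different colours. As in [2], we are therefore concerned with the *fraction* of incomplete nodes. An ensemble is in the *incomplete phase* if, with high probability, this fraction is bounded away from zero over all colourings.

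### 2.2 The paramagnetic state

For the linear ensemble, write $c=\langle c\rangle$ and $f=4(c-3)/c$. The zero temperature paramagnetic message $z\ge0$ of [2, 3] satisfies, in distribution,

$$
z=\begin{cases}0&\text{with probability }1-f,\\ 3/(6+z_1+z_2+z_3)&\text{with probability }f,\end{cases}\tag{1}
$$

where the $z_k$ are independent copies of $z$. The corresponding entropy is

$$
S(c)=\ln24+(c-3)\,\mathbb E\ln(6+z_1+z_2+z_3+z_4)-\frac c2\,\mathbb E\ln(12+4z_1z_2).\tag{2}
$$

One has $S(3)=-\frac12\ln3$. The following is proved in Appendix B.

**Proposition 1.** *For every solution of (1), $S(c)>0$ when $3.83\le c\le4$. Moreover, $S(3.83)>0.0019$.*

Thus every zero of $S$ in $[3,4]$ lies strictly below $3.83$.

## 3 Macroscopic Properties

In this section $N\to\infty$, and $\sum_i c_i^2\le MN$ for a constant $M$. A set $B$ of $o(N)$ nodes, containing all nodes of connectivity below 3, is exempt from the constraints. By the Cauchy–Schwarz inequality, $B$ carries $o(N)$ half-edges. We put $n=N-|B|$.

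### 3.1 Measures of asymmetry

For a nonnegative vector $x$ with $k$ entries, let $|x|$ be its sum, $\bar x$ its mean and $G(x)$ its geometric mean. Define

$$K(x)=\sum_i x_i\ln(x_i/\bar x).$$

This function is convex and homogeneous of degree one, so it is subadditive. It vanishes exactly on constant vectors, and $0\le K(x)\le|x|\ln k$. Pinsker's inequality and $\ln t\le t-1$ give

$$
2(x_i-\bar x)^2\le|x|K(x),\qquad \|x-\bar x\|_2^2\le|x|K(x)\le k\|x-\bar x\|_2^2.\tag{3}
$$

We also use the following bound, derived in Appendix A:

$$G(x)\ge\bar x-K(x).\tag{4}$$

For an array $x=(x_{ab})_{a\ne b}$ with twelve entries, let $R(x)$ be the sum of $K$ over its four rows, each of which has three entries. Then

$$K(x)=K(\text{row sums of }x)+R(x).\tag{5}$$

### 3.2 Labellings and profiles

A *labelling* gives a colour to each node and a *target* colour to each half-edge. A half-edge with target $b$ at a node of colour $a$ has *label* $(a,b)$. We require every node outside $B$ to have the three other colours among its targets.

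A pairing is *consistent* with the labelling if every label $(a,b)$ is paired with a label $(b,a)$. For a fixed pairing, the consistent labellings correspond bijectively to the colourings that are complete outside $B$.

Take a node outside $B$ with colour $a$ and connectivity $3+j$. It has $j_a$ targets equal to $a$, and $1+j_b$ targets equal to each $b\ne a$. Here all $j_b\ge0$ and $\sum_{b=1}^4j_b=j$. We call $(j_b)$ its *surplus*.

Let $nw_a^{(j)}$ and $nu_{ab}^{(j)}$ be the totals of $j_a$ and of $j_b$ over all such nodes. We separate connectivity 4 from the higher connectivities by writing

$$
w=w^{(1)},\quad u=u^{(1)},\quad w'=\sum_{j\ge2}w^{(j)},\quad u'=\sum_{j\ge2}u^{(j)}.
$$

Let $\pi_a$ be the fraction of nodes outside $B$ with colour $a$. The *profile* of the labelling is $(\pi,w,u,w',u')$. It determines

$$
\begin{gathered}
W=|w|+|w'|,\qquad U=|u|+|u'|,\qquad \xi=|w'|+|u'|,\\
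r_a=\sum_{b\ne a}u_{ab},\qquad m_{ab}=\pi_a+u_{ab}+u'_{ab}\quad(a\ne b).
\end{gathered}
$$

In particular, $|m|=3+U$. If $M_{ab}$ is the number of half-edges labelled $(a,b)$, then $M_{ab}=nm_{ab}+o(N)$ for $a\ne b$, and $M_{aa}=n(w_a+w'_a)+o(N)$.

A *class* consists of the labellings with given $B$, $\pi$, $(M_{ab})$ and all $w^{(j)},u^{(j)}$. There are $O(\sqrt N)$ distinct connectivities, so each $B$ gives $e^{o(N)}$ classes.

Profiles lie in a bounded set of fixed dimension. A *limit profile* is their limit along a sequence of classes that admit consistent pairings. Consistency forces $M_{ab}=M_{ba}$, so $m$ is symmetric in every limit profile.

### 3.3 The entropy of a profile

With $s=U+W$, define

$$
\begin{aligned}
\Phi_0(U,W)={}&\ln24+s\ln s-U\ln\frac U6-\frac W2\ln\frac W4\\
&+\frac{3+U}2\ln\frac{3+U}{12}-\frac{3+s}2\ln(3+s).
\end{aligned}\tag{6}
$$

**Lemma 2.** *Along a sequence of classes with a given limit profile, the expected number of consistent labellings in the class is at most $e^{n\Phi+o(N)}$, where*

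$$
\Phi=\Phi_0(U,W)-0.09\,\xi-\tfrac12K(w)-K(r)-J,\qquad J=R(u)+R(u')-\tfrac12K(m).\tag{7}
$$

*Proof.* At a node of colour $a$ with surplus $(j_b)$, the number of ways to place the targets is

$$
\frac{(j+3)!}{j_a!\prod_{b\ne a}(j_b+1)!}=\frac{j!}{\prod_bj_b!}\cdot\frac{6\binom{j+3}3}{\prod_{b\ne a}(j_b+1)}.
$$

The first factor counts words of length $j$ with letter counts $(j_b)$. We claim that the second factor is at most

$$
6\cdot2^{j-j_a}4^{j_a}\rho,\qquad
\rho=\begin{cases}1,&j\le1,\\ e^{-0.09j}\,4^{-(1/2-1/j)j_a},&j\ge2.\end{cases}\tag{8}
$$

There is equality for $j\le1$. For $j\ge2$ the claim reads

$$\binom{j+3}3e^{0.09j}2^{-j}\le4^{j_a/j}\prod_{b\ne a}(j_b+1).$$

The right side is at least $4^{j_a/j}(j-j_a+1)$. This is log-concave in $j_a\in[0,j]$, and so is at least $\min(j+1,4)$. The left side is $2.993\ldots$ for $j=2$ and $3.27\ldots$ for $j=3$. It decreases thereafter, because consecutive terms have ratio at most $\frac78e^{0.09}<1$. This proves the claim.

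Suppose that $np_j$ nodes outside $B$ have connectivity $3+j$. For $j=0$ they have at most $4^{np_0}$ colourings. For $j\ge1$, let $(X,Y)$ be a random pair of colours whose law has diagonal part $w^{(j)}/(jp_j)$ and off-diagonal part $u^{(j)}/(jp_j)$. By the entropy bound for multinomial coefficients, the colours and words of these nodes can be chosen in at most

$$\exp\{np_j[H(X)+jH(Y|X)]\}$$

ways.

Put $\omega_j=\mathbb P(X=Y)$ and $h_j=h(\omega_j)+(1-\omega_j)\ln3$, where $h$ is the binary entropy. Conditioning on whether $X=Y$ gives

$$
H(X,Y)=\ln4+h_j-\frac{K(w^{(j)})+K(u^{(j)})}{jp_j},\qquad H(Y|X)\le h_j-\frac{R(u^{(j)})}{jp_j}.
$$

Now $H(X)+jH(Y|X)=H(X,Y)+(j-1)H(Y|X)$. Writing $r^{(j)}$ for the row sums of $u^{(j)}$ and using (5), we get

$$
p_j[H(X)+jH(Y|X)]\le p_j\ln4+jp_jh_j-\frac{K(w^{(j)})+K(r^{(j)})}j-R(u^{(j)}).
$$

For $j\ge2$, discard $K(r^{(j)})$ and use

$$-\frac1jK(w^{(j)})\le-\frac12K(w^{(j)})+\Big(\frac12-\frac1j\Big)|w^{(j)}|\ln4.$$

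The last term is cancelled by the power of 4 in $\rho$.

We now include the factors (8) and sum over $j$, using concavity of $h$ and subadditivity of $K$. The labels on $B$ contribute a factor $e^{o(N)}$. Hence $n^{-1}$ times the logarithm of the size of the class is at most

$$
\begin{aligned}
&\ln24+s\ln s-U\ln\frac U6-W\ln\frac W4-0.09\,\xi\\
&\qquad-K(w)-\tfrac12K(w')-K(r)-R(u)-R(u')+o(1).
\end{aligned}\tag{9}
$$

Each labelling in the class is consistent with probability

$$\frac{\prod_{a<b}M_{ab}!\,\prod_a(M_{aa}-1)!!}{(\sum_ic_i-1)!!}.$$

By Stirling's formula, $n^{-1}$ times its logarithm tends to

$$
\frac12\Big[K(m)+(3+U)\ln\frac{3+U}{12}+K(w+w')+W\ln\frac W4-(3+s)\ln(3+s)\Big].\tag{10}
$$

Adding (9) and (10), and using $K(w+w')\le K(w)+K(w')$, gives (7). ∎

### 3.4 The cost of breaking colour symmetry

The only correction in (7) whose sign is not evident is $J$.

**Lemma 3.** *Every limit profile has $J\ge0$. If every row sum of $u+u'$ is at most $\theta(3+U)/9$, where $\theta\le1$, then $J\ge(1-\theta)R(u)$.*

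*Proof.* Let $(X,Y)$ have law $m/|m|$. By symmetry, $X$ and $Y$ have the same law $p$. Since $X\ne Y$ always, their mutual information is at least $-\ln(1-\sum_ap_a^2)\ge\ln(4/3)$. Equivalently,

$$\ln12-H(X,Y)\ge2[\ln4-H(X)].$$

By (5), this says that $K(m)\le2R(m)$. Each row of $m$ is the corresponding row of $u+u'$ plus a nonnegative constant. Subadditivity therefore gives $R(m)\le R(u)+R(u')$, and so $J\ge0$.

For the second assertion, let $d=m-\bar m$ have row sums $\sigma_a$, so that $\sum_a\sigma_a=0$. Symmetry and the Cauchy–Schwarz inequality give

$$\|\sigma\|_2^2=\sum_{a\ne b}d_{ab}\frac{\sigma_a+\sigma_b}2\le\|d\|_2\|\sigma\|_2.$$

Hence the array $\tau_{ab}=d_{ab}-\sigma_a/3$ satisfies

$$\|\tau\|_2^2=\|d\|_2^2-\tfrac13\|\sigma\|_2^2\ge\tfrac23\|d\|_2^2.$$

The same array $\tau$ is obtained by centring each row of $u+u'$. Applying (3) first to $m$ and then to these rows, we find

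$$\tfrac12K(m)\le\frac{6\|d\|_2^2}{3+U}\le\frac{9\|\tau\|_2^2}{3+U}\le\theta R(u+u')\le\theta[R(u)+R(u')].$$

The assertion follows. ∎

### 3.5 Free nodes

A node of connectivity 4 outside $B$ is of one of two kinds. If its four targets are all different, we call it a *candidate*. Otherwise two of its half-edges have the same target, and we *mark* both. There are $nw_a$ candidates of colour $a$, and $2nu_{ab}$ marked half-edges with label $(a,b)$.

The three half-edges of a candidate whose targets differ from its colour are its *outer* half-edges. Under a consistent pairing, a candidate is *free* if all three are paired with marked half-edges. Let $F$ be the number of free nodes.

**Lemma 4.** *Fix a pairing and $B$. If some colouring is complete outside $B$, then the sum of $4^{-F}$ over all such colourings is at least 1.*

*Proof.* A free node $i$ of colour $a$ can be given any colour without destroying completeness outside $B$. Indeed, its four neighbours are distinct and carry all four colours. Its neighbour of colour $a$ supplies that colour to itself. Each other neighbour has a second marked half-edge, which leads to a node of colour $a$ different from $i$.

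Give every node an independent, uniformly random preferred colour. Among the colourings complete outside $B$, take one that meets as many preferences as possible. All its free nodes have their preferred colours. For a fixed colouring this event has probability $4^{-F}$, so the claim follows from the union bound. ∎

The events that different candidates are free can be positively correlated, because one link may join two candidates. The next proof deals with this by exposing such links first.

**Lemma 5.** *Fix a labelling that admits consistent pairings and has $M_{ab}>nw_b$ for all $a\ne b$. Put*

$$\Theta_a=\prod_{b\ne a}\frac{2nu_{ba}}{M_{ab}},\qquad\Theta'_a=\prod_{b\ne a}\frac{2nu_{ba}}{M_{ab}-nw_b}.$$

*If $\Theta'_a\le4/9$ for all $a$, then a uniformly random consistent pairing satisfies*

$$\mathbb E\,4^{-F}\le\exp\Big(-\frac{5n}8\sum_aw_a\Theta_a\Big).$$

*Proof.* The links between different colours are given by six independent uniform bijections, one for each pair $\{a,b\}$. Expose exactly those links in these bijections that join two candidates. Call a candidate *clear* if none of its outer half-edges has been exposed, and let $C_a$ count the clear candidates of colour $a$. Only clear candidates can be free.

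Given the exposed links, the remaining candidate half-edges labelled $(a,b)$ are sent by a uniform injection into the $M_{ab}-nw_b$ non-candidate half-edges labelled $(b,a)$. These twelve injections are independent, since every choice of them has the same number of completions to a consistent pairing.

The indicators of receiving a marked partner thus come from independent samples without replacement. Each clear candidate contributes to $4^{-F}$ a nonincreasing function of its own three indicators. By (A1),

$$\mathbb E[4^{-F}\mid\text{exposed links}]\le\prod_at_a^{C_a},\qquad t_a=1-\tfrac34\Theta'_a.$$

The variable $C_a$ depends only on the three bijections involving $a$. Each bijection therefore affects two of the four factors, and (A2) gives

$$\mathbb E\,4^{-F}\le\prod_a\big(\mathbb E\,t_a^{2C_a}\big)^{1/2}.$$

A given candidate of colour $a$ is clear with probability $\kappa_a=\prod_{b\ne a}(1-nw_b/M_{ab})$, and $\kappa_a\Theta'_a=\Theta_a$. Apply (A1) again, now to the indicators of receiving a non-candidate partner. This gives

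$$
\mathbb E\,t_a^{2C_a}\le[1-\kappa_a(1-t_a^2)]^{nw_a}\le\exp\big[-\tfrac32nw_a\Theta_a(1-\tfrac38\Theta'_a)\big].
$$

Since $1-\frac38\Theta'_a\ge\frac56$, the lemma follows. ∎

## 4 The Incomplete Phase

**Theorem 6.** *For every $M$ there is an $\varepsilon>0$ such that the following holds for all large $N$. Suppose that*

$$\sum_ic_i\le3.83N,\qquad\sum_ic_i^2\le MN.$$

*Then, with probability at least $1-e^{-\varepsilon N}$, every four-colouring has more than $\varepsilon N$ incomplete nodes. This holds in the configuration model. It also holds for a uniformly random simple graph with these connectivities, whenever one exists.*

Together with Proposition 1, this proves the zero temperature conjecture of [2]. The linear ensemble with $\langle c\rangle=3.83$ is in the incomplete phase although its paramagnetic entropy is positive.

The proof shows that every class makes an exponentially small expected contribution to the sum in Lemma 4. Fix a limit profile. The bound on the mean connectivity gives $U+W\le0.83$, and we write

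$$\eta=0.83-U-W\ge0,\qquad\delta=W-0.162.$$

### 4.1 The symmetric entropy

Differentiating (6) gives

$$\frac{\partial\Phi_0}{\partial U}=\frac12\ln3+\ln\frac sU-\frac12\ln\frac{3+s}{3+U}>\frac12.$$

Thus $\Phi_0(U,W)\le\psi(W)-\eta/2$, where $\psi(W)=\Phi_0(V,W)$ and $V=0.83-W$. Further,

$$
\psi'(W)=\frac12\ln\frac{4V^2}{3W(3+V)},
$$

$$
\psi''(W)=-\frac1V-\frac1{2W}+\frac1{2(3+V)}\le-\frac{(1+2^{-1/2})^2}{0.83}+\frac16<-3.34.
$$

Evaluating the six terms of (6) in order, to six decimal places,

$$\psi(0.162)\approx3.178054-0.154654+1.466411+0.259723-2.173767-2.571586=0.004181.$$

Also $0<\psi'(0.162)<0.00064$. Taylor's theorem therefore gives $\psi(W)\le0.0042-1.6\delta^2$, and hence

$$
\Phi\le0.0042-\Big[\tfrac12\eta+1.6\delta^2+0.09\,\xi+\tfrac12K(w)+K(r)+J\Big].\tag{11}
$$

Every term in the bracket is nonnegative, the last by Lemma 3.

### 4.2 The surviving profiles

Profiles with $\Phi<-10^{-4}$ are already negligible. Suppose that $\Phi\ge-10^{-4}$, so that the bracket in (11) is at most $0.0043$. Then $\eta\le0.0086$, $|\delta|\le0.052$ and $\xi\le0.048$. Consequently

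$$
0.11\le W\le0.214,\quad0.607\le U\le0.72,\quad|w|\ge0.062,\quad|u|\ge0.559.\tag{12}
$$

By (3), $\big|r_a-|u|/4\big|\le(0.0043\times0.72/2)^{1/2}<0.0394$. In particular, $r_a>0.1$. Every row sum of $u+u'$ is at most

$$\frac{|u|}4+0.04+|u'|\le\frac U4+0.076\le\frac58\cdot\frac{3+U}9.$$

Lemma 3 now gives $J\ge\frac38R(u)$. By (5),

$$K(r)+J\ge\tfrac38K(u),\qquad\text{and so}\qquad K(u)<0.0115.\tag{13}$$

Applying (3) to a row of $u$ gives $u_{ab}/r_a\le\frac13+(0.0115/0.2)^{1/2}<0.575$. Since $\pi_a\ge w_a+r_a$, we have $m_{ab}-w_a\ge r_a+u_{ab}>0.1$. Therefore

$$\frac{2u_{ab}}{m_{ab}-w_a}\le\frac{2u_{ab}}{r_a+u_{ab}}<0.731.$$

As $0.731^3<4/9$, Lemma 5 applies for all large $N$. It gives $\mathbb E\,4^{-F}\le e^{-n\Gamma+o(N)}$, where

$$\Gamma=\frac58\sum_aw_a\prod_{b\ne a}\frac{2u_{ba}}{m_{ab}}.$$

### 4.3 The correction due to free nodes

By the arithmetic–geometric mean inequality, the bound $G(m)\le(3+U)/12$ and (4),

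$$
\Gamma\ge\frac52G(w)\Big(\frac{2G(u)}{G(m)}\Big)^3\ge\frac58|w|\Big(\frac{2|u|}{3+U}\Big)^3\Big(1-\frac{4K(w)}{|w|}\Big)\Big(1-\frac{12K(u)}{|u|}\Big)^3.
$$

The last two factors are positive, by (12), (13) and $K(w)\le0.0086$. Define

$$g(W)=\frac58W\Big(\frac{2V}{3+V}\Big)^3,\qquad g_*(W)=\min\{g(W),0.0045\}.$$

From (12) we have

$$
\frac{|w|}W\ge1-\frac\xi{0.11},\qquad\frac{|u|}U\ge1-\frac\xi{0.607},\qquad\frac U{3+U}\ge\Big(1-\frac\eta{0.616}\Big)\frac V{3+V}.
$$

Using $\prod(1-x_k)\ge1-\sum x_k$ for $x_k\in[0,1]$, we obtain

$$
\begin{aligned}
\Gamma&\ge g_*(W)\,[1-5\eta-15\xi-65K(w)-65K(u)]\\
&\ge g_*(W)-0.03\eta-0.07\xi-0.3K(w)-0.3K(u).
\end{aligned}
$$

Each of these four losses is covered by the corresponding term of (11), using (13) for the last. Hence

$$\Phi-\Gamma\le0.0042-g_*(W)-1.6\delta^2.\tag{14}$$

The function $g$ is log-concave, with $g(0.14)>0.00457$ and $g(0.214)>0.0052$. So $g_*=0.0045$ on $[0.14,0.214]$.

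For $W=0.14-t$ with $0\le t\le0.03$, we have $V\ge0.69$, and so $g(W)\ge0.0326W\ge0.0045-0.0326t$. In the same range, $1.6\delta^2=1.6(0.022+t)^2\ge0.07t$.

In both cases $g_*(W)+1.6\delta^2\ge0.0045$, and (14) becomes

$$\Phi-\Gamma\le-0.0003.\tag{15}$$

### 4.4 Proof of Theorem 6

Suppose that the assertion fails in the configuration model. Then there is a sequence of instances with $N\to\infty$ and $\varepsilon_N\to0$ in which, with probability at least $e^{-\varepsilon_NN}$, some colouring has at most $\varepsilon_NN$ incomplete nodes.

Sum $4^{-F}$ over all exempt sets $B$ with $|B|\le\varepsilon_NN$ and all their consistent labellings. By Lemma 4, the expectation of this sum is at least $e^{-o(N)}$. There are $e^{o(N)}$ sets $B$, each with $e^{o(N)}$ classes. For each $N$, some class therefore contributes at least $e^{-o(N)}$.

Pass to a subsequence along which the profiles of these classes converge. If the limit has $\Phi<-10^{-4}$, Lemma 2 gives a contradiction. Otherwise the contribution is at most $e^{n(\Phi-\Gamma)+o(N)}$, and (15) gives a contradiction.

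For simple graphs we may assume $\sum_ic_i\ge N$, since otherwise at least $2N/3$ nodes have connectivity below 3. Janson [9] proved that the configuration model is simple with probability bounded away from zero whenever $\sum_ic_i\to\infty$ and $\sum_ic_i^2=O(\sum_ic_i)$. Conditioning on simplicity and decreasing $\varepsilon$ completes the proof. ∎

## 5 Limits of the Tree Approximation

### 5.1 An example with zero entropy at $\langle c\rangle=4$

Wong and Saad also consider a cost function that interpolates between graph colouring and colour diversity. Up to an additive constant, a node pays $2$ for each neighbour of its own colour, and $2\lambda$ for each unordered pair of equally coloured neighbours.

Take $0<\lambda<1$ and connectivity 4. A node then has minimal cost exactly when it is complete and has no neighbour of its own colour. We call such a node *optimal*. A colouring with all nodes optimal is a partition into four independent dominating sets, also known as a fall colouring.

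There are 144 optimal colourings of a node and its neighbours, and 12 allowed colourings of a link. The paramagnetic entropy is therefore $\ln144-2\ln12=0$, so its sign does not decide whether such colourings exist.

**Theorem 7.** *There is an $\varepsilon>0$ such that, for large $N$ and with probability at least $1-e^{-\varepsilon N}$, every four-colouring of a random 4-regular graph has more than $\varepsilon N$ nodes that are not optimal.*

*Proof.* As before, it suffices to treat the configuration model. Call a colouring *admissible* if all nodes outside $B$ are optimal. Its profile has $W=\xi=0$ and $U=1$. Since $\Phi_0(1,0)=0$, every limit profile satisfies

$$\Phi=-K(r)-J\le0.$$

Equality forces $r_a=1/4$ for all $a$. Lemma 3 with $\theta=9/16$ then forces $u_{ab}=1/12$ for all $a\ne b$. We call this the uniform profile.

In an admissible colouring, call a link $ij$ with colours $1,2$ *exchangeable* if the following hold:

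- The nodes within distance 2 of $\{i,j\}$ avoid $B$ and induce a tree.
- Both half-edges of $ij$ are unmarked.
- The other six half-edges at $i$ and $j$ are paired with marked half-edges.

Exchanging the colours of $i$ and $j$ preserves admissibility. Indeed, the six other neighbours have colours 3 or 4, and each has a second copy of the colour that it loses.

Exchanges on links at mutual distance at least 3 affect disjoint sets of constraints. Let $T$ count the exchangeable links. Since connectivities are bounded, there is a constant $\alpha>0$ such that one admissible colouring with $T\ge N/1000$ yields at least $2^{\alpha N}$ admissible colourings. Thus, whenever an admissible colouring exists,

$$\sum_{\text{admissible}}\big(2^{-\alpha N}+\mathbf 1[T<N/1000]\big)\ge1.\tag{16}$$

Now argue as in section 4.4, with (16) in place of Lemma 4. Failure of the theorem would give a convergent sequence of classes whose expected contributions to (16) are at least $e^{-o(N)}$. By Lemma 2, the limit profile must be uniform.

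In that case each label $(a,b)$ with $a\ne b$ occurs on $N/3+o(N)$ half-edges, of which a fraction $\frac12+o(1)$ are marked. For a fixed labelling and a uniform consistent pairing, it follows that

$$\mathbb E\,T=2^{-8}\,\frac N3+o(N)=\frac N{768}+o(N).$$

Switching two links changes $T$ by a bounded amount. Exposing the links one at a time and applying Azuma's inequality, as in [10], gives $\mathbb P(T<N/1000)\le e^{-\Omega(N)}$. Since $\Phi=0$, the expected contribution of the class is exponentially small. This is a contradiction. ∎

### 5.2 Colourable graphs with the same local structure

Theorem 6 cannot be deduced from the local structure of the graph alone. Take a rational $\langle c\rangle\in[3,4]$ and a suitably divisible $N$. Divide the nodes of each connectivity equally among the colours. Spread the surplus of the nodes of connectivity 4 equally over the twelve labels $(a,b)$ with $a\ne b$. Then choose a uniformly random consistent pairing.

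Every node of the resulting multigraph is complete. Moreover, each label has the same fraction $f$ of its half-edges at nodes of connectivity 4. An exploration to any fixed depth therefore finds, asymptotically, a tree with the same independent connectivities as in the linear ensemble. The two ensembles have the same local limit, although for $\langle c\rangle\le3.83$ the linear ensemble is in the incomplete phase.

## 6 Conclusion

For four colours, the incomplete phase of the colour diversity problem extends at least to mean connectivity $3.83$. This is strictly beyond the zero of the paramagnetic entropy of the linear ensemble, as Wong and Saad conjectured. The bound holds for every degree sequence with bounded second moment, so it also limits what can be gained by changing the connectivity distribution of a random network.

We have not proved an upper bound on the transition point, or that the transition is sharp. The decimation experiments of [3] find complete colourings in the linear ensemble above $\langle c\rangle\approx3.94$. The constant $3.83$ uses only changes of colour at single nodes, and we expect that exchanges such as those of section 5.1 would raise it further.

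## Appendix A. Standard Inequalities

**(A1) Negative association [11].** Consider random variables that form independent samples without replacement from finite lists of numbers. If $f_1,\dots,f_k$ are nonnegative, nonincreasing functions of pairwise disjoint sets of these variables, then $\mathbb E\prod_if_i\le\prod_i\mathbb Ef_i$.

**(A2) Finner's inequality [12].** Let $f_1,\dots,f_k$ be nonnegative functions of a finite family of independent variables, with each variable affecting at most two of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.

**Proof of (4).** Kober's inequality [13] states that, for $k$ nonnegative numbers,

$$\bar x-G(x)\le\frac1k\sum_{i<j}\big(\sqrt{x_i}-\sqrt{x_j}\big)^2.$$

The right side equals $\min_y\sum_i(\sqrt{x_i}-y)^2$, and so is at most $\sum_i(\sqrt{x_i}-\sqrt{\bar x})^2$. This is at most $K(x)$, because $(\sqrt t-1)^2\le t\ln t-t+1$ for $t\ge0$. ∎

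## Appendix B. Entropy of the Paramagnetic State

We prove Proposition 1. Let $\mu=\mathbb Ez$. By (1), $0\le z\le\frac12$, so $\operatorname{Var}z\le\mu(\frac12-\mu)$.

The function $3/(6+x)$ is convex, and is at most $\frac12-\frac x{15}$ on $[0,\frac32]$. Taking expectations in (1) gives

$$\frac f{2+\mu}\le\mu\le f\Big(\frac12-\frac\mu5\Big),\qquad\text{and so}\qquad\sqrt{1+f}-1\le\mu\le\frac{5f}{10+2f}.$$

For $3.83\le c\le4$, this yields $0.366\le\mu\le5/12$. At $c=3.83$, it also yields $\mu\le0.37$.

In (2), apply Jensen's inequality to the link term. Apply Taylor's theorem to the node term, using $\frac{d^2}{dx^2}\ln(6+x)\ge-\frac1{36}$ for $x\ge0$. The result is $S(c)\ge L(c,\mu)$, where

$$
L(c,\mu)=\ln24+(c-3)\Big[\ln(6+4\mu)-\frac{\mu(\frac12-\mu)}{18}\Big]-\frac c2\ln(12+4\mu^2).
$$

For $0\le\mu\le\frac12$, the function $L$ increases with $c$, since $\partial L/\partial c\ge\ln6-\frac1{288}-\frac12\ln13>0$. At $c=3.83$ it is concave in $\mu$, since

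$$\frac{\partial^2L}{\partial\mu^2}\le\frac{0.83}9-3.83\,\frac{3-\mu^2}{(3+\mu^2)^2}<0.$$

It therefore suffices to evaluate the endpoints:

$$L(3.83,0.366)>0.00191,\qquad L(3.83,0.37)>0.00193,\qquad L(3.83,5/12)>0.0007.$$

Both assertions follow. ∎
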